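# Fast and Consistent Estimation in Corrupted Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the corrupted linear model, an unknown fraction $\pi$ of the covariate vectors is observed with additive noise. Existing fast estimators either need to know a covariance matrix or retain a bias that does not decrease with the sample size.

We remove this bias in nearly linear time, without knowing the distribution of the covariates, the noise or the corruptions. The estimator reweights the data using a *deconvolved* version of influence. With $n$ rows, $p$ covariates and $\sigma$-sub-Gaussian noise, its error is of order
$$\sigma\Big(N^{-1/2}+\pi\big/\sqrt{\log(e+\pi^2N)}\Big),$$
where $N$ is $n/p$ up to logarithmic factors. This holds for well-conditioned designs with four moments when $\pi$ is below a constant, and for every $\pi<1$ when design and noise are Gaussian. For sample sizes polynomially between $p$ and $p^2$ we prove matching lower bounds for statistical query algorithms and low-degree tests.

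## 1 Introduction

Randomized algorithms approximate least squares in much less than the usual $O(np^2)$ time. When covariates are measured with error, they also reproduce its bias. McWilliams, Krummenacher, Lučić and Buhmann [20] asked whether speed and robustness can be combined when only a fraction $\pi$ of the rows is affected, and neither the design covariance $\Sigma_x$ nor the corruption covariance $\Sigma_w$ is known. They proposed sampling rows in inverse proportion to their influence. Their bound keeps a bias of order $\pi\sqrt p\,\|\beta\|$, and they argued that removing the bias requires information about $\Sigma_w$.

Algorithmic robust statistics has since improved on this bound by treating corrupted rows as arbitrary outliers. For an unknown, well-conditioned $\Sigma_x$, nearly linear time and sample size give error $O(\sigma\sqrt\pi)$ [1]. With about $p^2$ rows the error falls to $O(\sigma\pi\log(1/\pi))$ [11]. Against arbitrary outliers, statistical query algorithms need quadratically many rows to beat $\sigma\sqrt\pi$ [1, 11]. Even for known $\Sigma_x$ the optimal error is of order $\sigma\pi$ (see [9]). None of these bounds tends to zero.

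We show that both barriers disappear in the model of [20]. The reason is that clean and corrupted rows share the same response noise. A periodic function of the residual allows this noise to be divided out. What remains is, in conditional expectation, a nonnegative diagnostic that is small on clean rows and controls the effect of corrupted ones.

**Outline and Contributions.** §2 describes the model and §3 introduces deconvolved influence. §4 gives a fast reweighting routine, and §5 builds two estimators from it. §6 contains three results.

- For general designs and $\pi$ below a constant, the bias vanishes at an explicit rate determined by the noise (Theorem 2 and Corollary 4). The corruptions need no moments, and the sample size is nearly linear in $p$.
- For Gaussian design and noise, every $\pi<1$ is tolerated (Theorem 3).
- With subquadratically many rows, the rate $\sigma\pi/\sqrt{\log p}$ is optimal for statistical query algorithms and low-degree tests (Theorem 5). In the same regime these methods cannot estimate $\Sigma_x$ consistently.

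To our knowledge, these are the first polynomial-time estimators for this model that are consistent with $n\ll p^2$ and use no side information. All proofs are in the supplement.

## 2 Statistical model

We observe independent copies of $(z,y)\in\mathbb R^p\times\mathbb R$, where
$$y=x^\top\beta+\epsilon,\qquad z=x+uw,\qquad u\in\{0,1\},\quad \mathbb P(u=1)\le\pi. \tag{1}$$
Here $x$, $\epsilon$ and $(u,w)$ are independent. Their laws are unknown, and **the law of $w$ is arbitrary**. Unlike [20], we do not scale the rows by $n^{-1/2}$.

**Definition 1 (Regular design).** The design is *$\kappa$-regular* if $\mathbb Ex=0$, $\Sigma_x=\mathbb Exx^\top\succeq I$, and $\mathbb E(v^\top x)^4\le\kappa^2$ for all unit vectors $v$.

This implies $\Sigma_x\preceq\kappa I$. After rescaling, a sub-Gaussian design with parameter $\sigma_x$ is $\kappa$-regular with $\kappa=O(\sigma_x^2/\lambda_{\min}(\Sigma_x))$.

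**Definition 2 (Resolvable noise).** Let $\varphi(t)=\mathbb Ee^{it\epsilon}$, $T>0$ and $m\in(0,1]$. The noise is *$(T,m)$-resolvable* if, for each $\tau\in(0,T]$, we have $|\varphi|\ge m$ on at least half of $[\tau/2,\tau]$.

Zeros of $\varphi$ are allowed. We call the noise $\sigma$-sub-Gaussian if $\mathbb Ee^{s\epsilon}\le e^{\sigma^2s^2/2}$ for all real $s$. Such noise is $(T,e^{-104\sigma^2T^2})$-resolvable for every $T$ (Lemma 8).

Throughout, the design is $\kappa$-regular. The algorithms receive $\kappa$, $\pi$, a bound $B\ge\|\beta\|$, and either $(T,m)$ or $\sigma$.

When $\pi=1$, (1) is the errors-in-variables model. Corrected estimators for it use $\Sigma_w$ or $\Sigma_x$ [5, 19], and without such information the Gaussian case is not identified [2, 22]. For $\pi<1$, the closest relative of (1) is mean-shift contamination. Fourier methods give optimal univariate rates for that problem [3, 16]. Multivariate means can be estimated consistently when the base distribution is known [6, 7, 15].

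## 3 Diagnostics for corrupted rows

### 3.1 Statistical leverage

Leverage scores and their randomized approximations [12] are quadratic forms $z^\top Az$. We use weights
$$\omega(z)=\exp(-z^\top Az),\qquad A=R^{-2}I+UU^\top,$$
where the thin matrix $U$ is learned from the data. If $\operatorname{tr}A$ is small, clean rows keep most of their weight.

A suitable $U$ makes $\mathbb E[\omega zz^\top]$ bounded, as in covariate filtering [21]. By Cauchy–Schwarz, the corrupted rows then contribute $O(\sqrt\pi)$ to an estimating equation with a bounded score. To improve on this we use the residuals.

### 3.2 Deconvolved influence

Let $b$ be a current estimate and $\Delta=\beta-b$. The residual is
$$e=y-z^\top b=\epsilon+r,\qquad r=x^\top\Delta-u\,w^\top b .$$
Cook's distance multiplies leverage by $e^2$. Near the solution, $e^2$ is dominated by $\epsilon^2$ on clean rows, so it does not become small there. Independence, however, gives
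$$\mathbb E\big[\exp(ite)/\varphi(t)\,\big|\,x,u,w\big]=\exp(itr). \tag{2}$$

The imaginary part of (2) supplies the score $\sin(tr)$. Scores of this kind go back to functional least squares [4]. One minus the real part supplies a replacement for $e^2$. It can be negative on individual rows, but its conditional mean $1-\cos(tr)$ is nonnegative.

If $t\|\Delta\|\le\sqrt\pi$, this conditional mean is of order $\pi$ on typical clean rows. We can therefore reweight until
$$\mathbb E\big[(1-\cos tr)\,\omega zz^\top\big]\preceq O(\pi)\,I .$$
Since $\sin^2\le2(1-\cos)$, the corrupted rows now contribute only $O(\pi)$ to $\mathbb E[\omega z\sin tr]$. The clean rows contribute a term of order $t\|\Delta\|$. The resulting bias is $O(\pi/t)$, and $t$ can be increased as the estimate improves. The unknown $\varphi(t)$ is estimated to relative error $O(\pi)$ by averaging $\exp(ite)$.

## 4 Fast randomized reweighting

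Nearly linear time filters remove outliers along random directions of large variance, and measure progress by the trace of a matrix power [8, 9]. We adapt this scheme, including the use of a fresh batch for each matrix product [8]. Our version accepts a signed multiplier $a$ attached to each row, and needs only nearly linear batch sizes.

> **Algorithm 1: Reweight$(a,\omega_0;\lambda,\mu)$.**
> Set $\omega=\omega_0$ and $q=\lceil\log 2p\rceil$. Repeat $J$ times, using a fresh batch for each average.
> 1. Draw $g\sim\mathcal N(0,I)$. Compute $h=\widehat M_q\cdots\widehat M_1g$, where each $\widehat M_i$ is $\lambda I$ plus a batch average of $a\,\omega(z)zz^\top$. Put $v=h/\|h\|$.
> 2. Let $s_0=\mu/(\lambda J)$. For $s=s_0,2s_0,4s_0,\dots$, compute a batch average $\hat f(s)$ of $a\,\omega(z)e^{-s(v^\top z)^2}(v^\top z)^2$. Stop once $\hat f(s)\le4\lambda$ or $s\ge\mu/\lambda$.
> 3. Replace $\omega(z)$ by $\omega(z)e^{-s(v^\top z)^2}$.

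**Lemma 1 (Reweighting).** *Let the rows $(z,a)$ be i.i.d., let $\lambda,\mu>0$, and write $M_\omega=\lambda I+\mathbb E[a\,\omega(z)zz^\top]$. Assume:*

1. *The measure $\nu(\cdot)=\mathbb E[a\mathbf 1\{z\in\cdot\}]$ is a sum $\nu_0+\nu_1$ of nonnegative measures, with $\int zz^\top d\nu_0\preceq\lambda I$ and $\nu_1(\mathbb R^p)\le\mu$.*
2. *$0\le\omega_0\le1$ and $\omega_0(z)\|z\|^2\le R^2$.*
3. *$|a|\le\Gamma$, and $\mathbb E[a^2\omega zz^\top]\preceq\Gamma M_\omega$ whenever $0\le\omega\le\omega_0$.*

*For $\delta\le1/2$ put $Q=2+R^2\Gamma/\lambda$ and $\ell=\log(pQ/\delta)$. Take $J=\lceil C\ell^2\rceil$ and batches of size $\lceil CQ\ell^3\rceil$, for a large absolute constant $C$. Then Algorithm 1 reads $O(Q\ell^6)$ rows. With probability at least $1-\delta$ it returns $\omega(z)=\omega_0(z)e^{-\|U^\top z\|^2}$ with*
$$\|U\|_F^2\le2\mu/\lambda,\qquad \mathbb E[a\,\omega zz^\top]\preceq10^5\lambda I .$$

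## 5 Deconvolved influence weighting

Fix
$$\eta=\frac1{64\kappa^3},\qquad R^2=\frac p\eta,\qquad K=\frac{10^5\kappa}{\eta},\qquad C_1=20\kappa\sqrt K .$$
Both estimators start by computing the *leverage weights*
$$\omega_1=\text{Reweight}\big(1,\ e^{-\|z\|^2/R^2};\ \kappa/\eta,\ 1\big).$$
They then maintain an estimate $b$ and a bound $\rho$ on its error, starting from $b=0$ and $\rho=B$. Every average uses fresh rows. Batch sizes are given in the proofs, and $\ell$ is the logarithmic factor defined in the corresponding theorem.

> **Algorithm 2: Deconvolved influence weighting (DIW).**
> While $\rho\ge8C_1\pi/T$:
> 1. Put $\tau=\min(T,\sqrt\pi/\rho)$. Draw $O(\ell)$ frequencies uniformly from $[\tau/2,\tau]$. For each, compute an average $\hat c(t)$ of $\exp(ite)$. Keep the $t$ with the largest $|\hat c(t)|$.
> 2. For each subsequent row define $\zeta=\exp(ite)/\hat c(t)$ and $a=1+10\kappa\pi-\operatorname{Re}\zeta$.
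> 3. Compute $\omega=\text{Reweight}(a,\omega_1;\,21\kappa^2\pi/\eta,\,4\pi)$.
> 4. Compute an average $\widehat G$ of $\omega(z)\,z\operatorname{Im}\zeta$.
> 5. Set $b\leftarrow b+\widehat G/(\kappa t)$ and $\rho\leftarrow(1-\frac1{4\kappa})\rho$.
>
> Output $\hat\beta=b$.

**Heavy corruption.** For a Gaussian design, weighting by $\omega_1$ preserves the additive structure of (1). This lets us handle a majority of corrupted rows. Put
$$\alpha=1-\pi,\qquad \gamma_0=\tfrac12(\alpha^2/8)^{64/\alpha^2},\qquad C_2=1+\frac{\sqrt{2K/\alpha}}{\gamma_0},\qquad \Lambda=\frac{32C_2}\alpha .$$

> **Algorithm 3: Gaussian variant (gDIW).**
> While $\rho\ge\Lambda/T$:
> 1. Put $\tau=\Lambda/\rho$. Draw $O(\ell/\alpha)$ frequencies uniformly from $[\alpha\tau/8,\tau]$. For each, compute an average $\hat c(t)$ of $\omega_1(z)\exp(ite)$. Keep the $t$ with the largest $|\hat c(t)|^{1/t^2}$.
> 2. Compute an average $\hat g$ of $\omega_1(z)\,z\exp(ite)$, and put $\widehat G=\operatorname{Im}(\hat g/\hat c(t))$.
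> 3. Set $b\leftarrow b+\widehat G/(\kappa t)$ and $\rho\leftarrow(1-\frac1{4\kappa})\rho$.
>
> Output $\hat\beta=b$.

**Computational complexity.** No $p\times p$ matrix is formed. Evaluating a weight takes $O(\ell^2)$ inner products, and each row is used once. On $n$ rows, both algorithms therefore need $O(np\ell^2)$ real arithmetic operations and store $O(p\ell^2)$ numbers.

## 6 Estimation error

In the upper bounds, $C$ and the constants hidden in $\lesssim$ depend only on $\kappa$ unless stated otherwise. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\delta\in(0,1/2]$.

**Theorem 2 (General design).** *Let $0<\pi\le\pi_0:=(8C_1)^{-2}$, and let the noise be $(T,m)$-resolvable. Put $\ell=\log\frac{p(2+BT)}{\pi m\delta}$. Then DIW reads at most $Cp\ell^7/(\pi m)^2$ rows, and with probability at least $1-\delta$,*
$$\|\hat\beta-\beta\|\lesssim \pi/T .$$

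**Theorem 3 (Any corruption fraction).** *Let $x$ be Gaussian, and let $\epsilon$ be centred Gaussian with variance at most $\sigma^2$. Let $\pi<1$, $T>0$ and $\ell=\log\frac{p(2+BT)}\delta$. Then gDIW reads at most $Cp\ell^6e^{\sigma^2T^2}$ rows, and with probability at least $1-\delta$,*
$$\|\hat\beta-\beta\|\le C/T .$$
*Here $C$ depends only on $\kappa$ and $\pi$.*

**Corollary 4 (Rates).** *Given $n$ rows, put $\ell=\log\frac{np(2+B/\sigma)}\delta$ and $N=n/(Cp\ell^7)$ for a large enough $C$. Suppose $N\ge C$ and $\pi\le\pi_0$. In time $O(np\ell^2)$, the following errors are attained up to constants with probability at least $1-\delta$.*

| Noise | Error |
|---|---|
| $\sigma$-sub-Gaussian | $\sigma\big(N^{-1/2}+\pi/\sqrt{\log(e+\pi^2N)}\big)$ |
| Laplace with scale $\sigma$ | $\sigma\big(N^{-1/2}+\sqrt\pi\,N^{-1/4}\big)$ |
| Uniform on $[-\sigma,\sigma]$ | $\sigma N^{-1/2}$ |

*For Gaussian design and noise, the first bound holds for all $\pi\le\bar\pi$, for any fixed $\bar\pi<1$. The constants then also depend on $\bar\pi$.*

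**Remark 1 (Variance and bias).** Every term vanishes as $N\to\infty$ with $\pi$ fixed. The size of the corruptions does not appear, and $\|\beta\|$ enters only through $\ell$. For uniform noise we recover, up to logarithms, the rate of least squares on uncorrupted data. Without noise we may take $m=1$ and any $T$, so the number of rows is polylogarithmic in the inverse accuracy.

**Optimality among efficient methods.** We consider two standard classes of methods. A *statistical query (SQ) algorithm* [13] adaptively chooses functions $f(z,y)\in[-1,1]$ and receives their expectations up to an adversarial tolerance. Tolerance $n^{-1/2}$ corresponds to $n$ rows. A *low-degree test* thresholds a polynomial in the data [17]. Lower bounds for these classes are evidence of hardness for general algorithms, but not a proof of it.

**Theorem 5 (Matching lower bound).** *There is an absolute constant $c>0$ with the following property. Fix $\gamma\in(0,1)$ and let $p\to\infty$, with*
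$$n\le p^{2-\gamma},\qquad p^{-\gamma/16}\le\pi<1,\qquad D=p^{\gamma/4}.$$
*There are instances $P_0$ and $P_v$ of (1), indexed by $v\in\{\pm(p-1)^{-1/2}\}^{p-1}$. They have Gaussian $14$-regular design, centred Gaussian noise of variance at most $\sigma^2$, and $\|\beta\|\le\sigma$. Moreover:*

*(a) The last $p-1$ coordinates of $\beta$ vanish under $P_0$. Under each $P_v$ their norm exceeds $2c\sigma\pi/\sqrt{\log p}$.*

*(b) Let $\mathbb E_0$ refer to $n$ rows from $P_0$, and $\mathbb E_1$ to $n$ rows from $P_v$ with $v$ uniform. Then*
$$|\mathbb E_1F-\mathbb E_0F|=o(1)\sqrt{\operatorname{Var}_0F},$$
*uniformly over $F\in L^2(P_0^{\otimes n})$ that are polynomials of degree at most $D$ in the last $p-1$ columns of the design. The dependence of $F$ on the first column and on the responses is unrestricted.*

*(c) Suppose an SQ algorithm with tolerance $n^{-1/2}$ attains error $c\sigma\pi/\sqrt{\log p}$ with probability $2/3$ on all these instances. Then, for large $p$, it makes more than $e^{D/10}$ queries.*

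By (a), an estimator with this error would distinguish the two hypotheses in (b). If also $n\ge p^{1+\gamma}$ and $\pi\le\bar\pi$, Corollary 4 gives error $O(\sigma\pi/\sqrt{\log p})$. The bounds thus agree up to a constant, jointly in $\sigma$, $\pi$ and $p$.

**Remark 2 (The obstruction is computational).** Exponential time does better, by applying a Fourier variance estimator as in [3, 16] along a net. Take Gaussian design and noise, $\sigma=1$, $\|\beta\|\le1$, $\pi\le1/4$ and $n\pi^2\ge Cp$. Let $\Omega$ be the covariance of $(x,y)$. For a unit vector $v$,
$$\big|\mathbb Ee^{itv^\top(z,y)}\big|\in[1-2\pi,1]\cdot e^{-t^2v^\top\Omega v/2}.$$
On a $1/4$-net of the sphere, Hoeffding's inequality makes all empirical versions accurate to $O(\sqrt{p/n})$ with probability at least $0.9$. Take $t^2$ to be a small multiple of $\log(n\pi^2/p)$. This determines every $v^\top\Omega v$ on the net, and hence $\Omega$ and $\beta$, to within $O(\pi/\log(n\pi^2/p))$. For $n\ge p^{1+\gamma}$ this beats the bound of Theorem 5 by a factor of order $\sqrt{\log p}$.

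**Comparison with covariance correction.** In Theorem 5, the lower right $(p-1)\times(p-1)$ block of $\Sigma_x$ is $4I$ under $P_0$ and $4I-2vv^\top$ under $P_v$. The same lower bounds therefore apply to estimating $\Sigma_x$ with spectral error below $1$. Thus $\beta$ can be estimated consistently in a regime where these methods cannot learn the matrix required by the correction in [5].

## 7 Conclusions

Partial corruption of the covariates does not force a choice between speed and consistency. Once the response noise is divided out, influence weighting removes the bias in one pass with nearly linearly many rows. For Gaussian data and subquadratic sample sizes, its rate matches the SQ and low-degree lower bounds.

The results are theoretical, and we have not optimized constants or logarithmic factors. In particular, the constant in Theorem 3 grows doubly exponentially in a power of $1/(1-\pi)$. For non-Gaussian designs our guarantee covers only $\pi\le\pi_0(\kappa)$.

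---

# Supplementary Information

Because every average uses fresh rows, previously computed quantities are treated as fixed when we take expectations over a row. The standard facts (F1)–(F3) are stated in §SI.5.

## SI.1 Reweighting

**Proof of Lemma 1.** Consider a round that starts with weight $\omega$ and ends with $\omega'$. Write $M=M_\omega$ and $M'=M_{\omega'}$. Since $\nu\ge0$, we have $\lambda I\preceq M'\preceq M$. Put
$$f_i(s)=\int\omega\, e^{-s(v^\top z)^2}(v^\top z)^2\,d\nu_i,\qquad f=f_0+f_1 .$$

*Accuracy of the averages.* The matrix $X=a\omega zz^\top$ satisfies $\|X\|\le\Gamma R^2$ and $\mathbb EX^2\preceq R^2\Gamma M$. The summands of $\hat f(s)$ are also bounded by $\Gamma R^2$, and their second moment is at most $R^2\Gamma(f(s)+\lambda)$. By (F1), a batch of size $k$ gives
$$\|\widehat M_i-M\|\le\frac{\|M\|}{25q},\qquad\text{respectively}\qquad|\hat f(s)-f(s)|\le\frac{f(s)+\lambda}{25}, \tag{3}$$
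except with probability $2p\exp(-k/(2500q^2Q))$. There are at most $J(q+\log_2J+2)=O(\ell^3)$ batches. This gives the stated number of rows, and (3) holds for all batches with probability at least $1-\delta/2$.

*Size of $U$.* Assume (3). We have $f_0\le\lambda$ and $f_1(s)\le\mu/s$. Hence the selected $s$ satisfies $f(s)\le5\lambda$ under either stopping condition.

If $s>s_0$, then $s/2$ was rejected, so $f(s/2)\ge3\lambda$ and $f_1(s/2)\ge2\lambda$. As $f_1$ is nonincreasing,
$$\int(\omega-\omega')\,d\nu_1=\int_0^sf_1(s')\,ds'\ge\lambda s .$$
The values of $s$ in such rounds therefore sum to at most $\mu/\lambda$. The other rounds contribute at most $Js_0=\mu/\lambda$. The columns of $U$ are the vectors $\sqrt s\,v$, so $\|U\|_F^2\le2\mu/\lambda$.

*Progress in one round.* Let $\Phi=\operatorname{tr}M^{2q+1}$, $\Phi'=\operatorname{tr}M'^{\,2q+1}$ and $P=\widehat M_q\cdots\widehat M_1$. Since $p^{1/(2q)}\le2$, (3) gives, in Schatten norms,
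$$\|\widehat M_i-M\|_{2q}\le\tfrac2{25q}\|M\|_{2q}.$$
Expand the product and apply Hölder's inequality for Schatten norms to each term:
$$\|P-M^q\|_F\le\Big[\big(1+\tfrac2{25q}\big)^q-1\Big]\|M\|_{2q}^q\le0.1\,\|M^q\|_F. \tag{4}$$
Hölder's inequality for the eigenvalues also gives
$$\|M\|\,\|M^q\|_F^2\le p^{1/(2q+1)}\Phi\le2\Phi. \tag{5}$$

For a unit eigenvector $v'$ of $M'$, Jensen's inequality gives $v'^\top M^{2q}v'\ge(v'^\top Mv')^{2q}\ge(v'^\top M'v')^{2q}$. Multiplying by $v'^\top M'v'$ and summing over an eigenbasis yields $\Phi'\le\operatorname{tr}(M'M^{2q})$, an inequality from [14]. With (4) and (5),
$$\Phi'\le\|M'^{1/2}M^q\|_F^2\le2\|M'^{1/2}P\|_F^2+0.04\,\Phi. \tag{6}$$

Now $\|M'^{1/2}P\|_F^2=\lambda\|P\|_F^2+\int\omega'\|P^\top z\|^2d\nu$. Split the integral according to whether $|z^\top h|\ge\|P^\top z\|/25$, and use $f(s)\le5\lambda$:
$$\|M'^{1/2}P\|_F^2\le\lambda\|P\|_F^2+3125\lambda\|h\|^2+\int\omega\|P^\top z\|^2\,\mathbf 1\Big\{|z^\top h|<\tfrac{\|P^\top z\|}{25}\Big\}\,d\nu .$$
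Given $P$, we have $z^\top h\sim\mathcal N(0,\|P^\top z\|^2)$, so the indicator has mean at most $0.04$. The expectation over $g$ of the right side is thus at most $(3126\lambda+0.04\|M\|)\|P\|_F^2$.

If $\|M\|>10^5\lambda$, then by (4) and (5) this is at most $0.08\cdot1.21\cdot2\Phi\le0.2\,\Phi$. By (6), conditionally on the earlier rounds,
$$\mathbb E\big[\Phi'\,\mathbf 1\{(3)\text{ holds in this round}\}\big]\le\Phi/2 .$$

*Conclusion.* Define $Y_j$ as the potential after round $j$ if (3) has held so far and $\|M\|$ still exceeds $10^5\lambda$. Otherwise put $Y_j=0$. Since $\|M\|$ never increases, $\mathbb EY_j\le\mathbb EY_{j-1}/2$.

Initially $Y_0\le p(Q\lambda)^{2q+1}$, and $Y_J\neq0$ implies $Y_J\ge\lambda^{2q+1}$. Markov's inequality gives
$$\mathbb P(Y_J\ne0)\le2^{-J}pQ^{2q+1}\le\delta/2.\qquad\blacksquare$$

## SI.2 Leverage and influence

**Lemma 6 (Leverage).** *For any $\pi$, computing $\omega_1$ takes $O(p\log^6(2p/\delta))$ rows. With probability at least $1-\delta$, it has the form $\omega_1(z)=e^{-z^\top A_1z}$, where*
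$$A_1\succeq R^{-2}I,\qquad\operatorname{tr}A_1\le3\eta,\qquad\mathbb E[\omega_1zz^\top]\preceq KI. \tag{7}$$

*Proof.* Apply Lemma 1 with $a=\Gamma=1$, letting $\nu_0$ and $\nu_1$ be the contributions of $u=0$ and $u=1$. Then $\operatorname{tr}A_1\le p/R^2+2\eta/\kappa\le3\eta$. ∎

**Lemma 7 (Influence).** *Assume the hypotheses of Theorem 2, (7), and $\|\Delta\|\le\rho$. One iteration of DIW reads $O(p\ell^6/(\pi m)^2)$ rows. Except with probability $e^{-C'\ell}$, for any prescribed constant $C'$, it produces*
$$\|\widehat G-tH\Delta\|\le C_1\pi\qquad\text{for a matrix }H\text{ with }\tfrac12I\preceq H\preceq\kappa I .$$

*Proof.* We use $\kappa\pi\le1/10$ and $t^2\|\Delta\|^2\le\pi$ throughout.

*Step 1: the frequency.* Let $c(t)=\mathbb E\exp(ite)=\varphi(t)\,\mathbb E\exp(itr)$. Since $x$ is centred,
$$|\mathbb E\exp(itr)-1|\le\kappa\pi/2+2\pi\le3\kappa\pi .$$
By (F2), batches of size $O(\ell/(\pi m)^2)$ give $|\hat c-c|\le\pi m$ at all candidate frequencies. By Definition 2, with the required probability some candidate has $|\varphi|\ge m$.

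The selected $t$ therefore satisfies
$$|\hat c|\ge m(1-4\kappa\pi)\ge m/2,\qquad|\varphi|\ge|c|\ge m(1-5\kappa\pi)\ge m/2 .$$
Hence $|\hat c/\varphi-1|\le5\kappa\pi$, and so $|\varphi/\hat c-1|\le10\kappa\pi$. By (2),
$$\mathbb E[\zeta\mid x,u,w]=\exp(itr)+\vartheta,\qquad|\vartheta|\le10\kappa\pi. \tag{8}$$

*Step 2: the weights.* By (8), $\bar a=\mathbb E[a\mid x,u,w]$ satisfies
$$0\le1-\cos tr\le\bar a\le1-\cos tr+20\kappa\pi\le4. \tag{9}$$
Put $\nu_i(\cdot)=\mathbb E[\bar a\,\mathbf 1\{u=i,\ z\in\cdot\}]$. These measures are nonnegative, and $\nu_1$ has mass at most $4\pi$. For a unit vector $v$,
$$\int(v^\top z)^2d\nu_0\le\mathbb E\Big[\Big(\tfrac{t^2}2(x^\top\Delta)^2+20\kappa\pi\Big)(v^\top x)^2\Big]\le21\kappa^2\pi\le\lambda:=\frac{21\kappa^2\pi}\eta .$$
Also $|a|\le4/m$ and $\lambda\le K$. By (7), Lemma 1 applies with $\Gamma=16K/(m^2\lambda)$, so that $Q=O(p/(\pi m)^2)$. It returns $\omega(z)=e^{-z^\top Az}\le\omega_1(z)$ with
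$$\operatorname{tr}A\le3\eta+8\pi/\lambda\le4\eta,\qquad\mathbb E[\bar a\,\omega zz^\top]\preceq21\kappa K\pi I. \tag{10}$$

*Step 3: the score.* By (8),
$$\mathbb E[\omega z\operatorname{Im}\zeta]=\mathbb E[(1-u)\,\omega z\sin tr]+\mathbb E[u\,\omega z\sin tr]+\mathbb E[\omega z\operatorname{Im}\vartheta].$$
The third term has norm at most $10\kappa\sqrt K\,\pi$, by (7).

For the second term, (9) gives $\sin^2tr\le2\bar a$. By Cauchy–Schwarz and (10), for every unit vector $v$,
$$\big|\mathbb E[u\,\omega\,(v^\top z)\sin tr]\big|\le\sqrt\pi\,\big(2\,\mathbb E[\bar a\,\omega(v^\top z)^2]\big)^{1/2}\le7\kappa\sqrt K\,\pi .$$

Put $H=\mathbb P(u=0)\,\mathbb E[\omega(x)xx^\top]$. Since $|\sin s-s|\le s^2/2$, the first term differs from $tH\Delta$ by at most $\kappa^{3/2}\pi/2$.

Clearly $H\preceq\kappa I$. Moreover,
$$\mathbb E(1-\omega(x))^2\le\mathbb E\,x^\top Ax\le4\kappa\eta=(4\kappa)^{-2}.$$
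Cauchy–Schwarz gives $\mathbb E[(1-\omega(x))(v^\top x)^2]\le1/4$, so $H\succeq\frac34(1-\pi)I\succeq\frac12I$.

Finally, the summands of $\widehat G$ have norm at most $2R/m$. By (F2), $O(p\ell/(\pi m)^2)$ rows make the sampling error at most $\pi$. The four errors sum to at most $20\kappa\sqrt K\,\pi=C_1\pi$. ∎

## SI.3 Proof of the upper bounds

**Proof of Theorem 2.** We show by induction that $\|\Delta\|\le\rho$. This holds at the start. By Lemma 7 and $t\ge\tau/2$, the error after an update is at most
$$\|(I-H/\kappa)\Delta\|+\frac{C_1\pi}{\kappa t}\le\Big(1-\frac1{2\kappa}\Big)\rho+\frac{2C_1}\kappa\max\Big(\frac\pi T,\sqrt\pi\rho\Big)\le\Big(1-\frac1{4\kappa}\Big)\rho .$$
The last step uses the loop condition and $\pi\le\pi_0$.

The loop ends after $O(\ell)$ iterations, with $\rho<8C_1\pi/T$. Summing the row counts and failure probabilities of Lemmas 6 and 7 finishes the proof. ∎

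**Proof of Theorem 3.** Assume (7), and consider an iteration with $\|\Delta\|\le\rho$.

*Step 1: the weighted model.* Put $\xi=uw$ and $Z_0=\mathbb E\omega_1(z)$. Then $1\ge Z_0\ge\alpha(1-3\kappa\eta)\ge\alpha/2$. Let $\widetilde{\mathbb P}$ have density $\omega_1(z)/Z_0$ with respect to $\mathbb P$. Put $H=(\Sigma_x^{-1}+2A_1)^{-1}$, so that $\frac12I\preceq H\preceq\kappa I$.

With $\tilde x=x+2HA_1\xi$, completing the square gives
$$\tfrac12x^\top\Sigma_x^{-1}x+(x+\xi)^\top A_1(x+\xi)=\tfrac12\tilde x^\top H^{-1}\tilde x+\mathcal Q(\xi).$$
The quadratic form $\mathcal Q$ is nonnegative, being the minimum over $x$ of the left side.

Under $\widetilde{\mathbb P}$, the variables $\tilde x\sim\mathcal N(0,H)$, $\epsilon$ and $\xi$ are therefore independent. The law of $\xi$ is reweighted in proportion to $e^{-\mathcal Q}$, so $\widetilde{\mathbb P}(\xi=0)\ge\alpha$. We can write
$$z=\tilde x+\tilde\xi,\qquad e=\tilde x^\top\Delta+\epsilon+S,$$
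where $\tilde\xi$ and $S$ are linear in $\xi$. By (7), $\widetilde{\mathbb E}\tilde\xi\tilde\xi^\top\preceq\widetilde{\mathbb E}zz^\top\preceq(2K/\alpha)I$.

Let $\psi(t)=\widetilde{\mathbb E}e^{itS}$ and $s^2=\operatorname{Var}\epsilon+\Delta^\top H\Delta$. Let $c(t)$ and $g(t)$ be the means of $\hat c(t)$ and $\hat g$. Then
$$c(t)=Z_0e^{-t^2s^2/2}\psi(t),\qquad\frac{g(t)}{c(t)}=itH\Delta+\frac{\widetilde{\mathbb E}[\tilde\xi e^{itS}]}{\psi(t)}, \tag{11}$$
the second identity holding whenever $\psi(t)\neq0$.

*Step 2: the frequency.* Average over $t$ with density $\frac2\tau(1-t/\tau)$ on $[0,\tau]$. The average of $\cos tS$ is $2(1-\cos\tau S)/(\tau S)^2\ge0$, and it is $1$ when $S=0$. The average of $\operatorname{Re}\psi$ is thus at least $\alpha$.

It follows that $\{|\psi|\ge\alpha/2\}$ has probability at least $\alpha/2$ under this density, and so length at least $\alpha\tau/4$ in $[0,\tau]$. Its intersection with $[\alpha\tau/8,\tau]$ has length at least $\alpha\tau/8$. Except with probability $e^{-C'\ell}$, it contains a candidate $t_*$.

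Put
$$c_0=\gamma_0e^{-(\sigma^2T^2+\kappa\Lambda^2)/2},\qquad\varepsilon_0=\frac{c_0}{4(\kappa\Lambda+C_2)} .$$
By (F2), a total of $O(p\ell^2e^{\sigma^2T^2})$ rows makes $\hat g$ and all $\hat c(t)$ accurate to $\varepsilon_0$. Every candidate has $t\le\Lambda/\rho\le T$, so $t^2s^2\le\sigma^2T^2+\kappa\Lambda^2$. Hence $\chi(t):=e^{t^2s^2/2}|\hat c(t)|$ is within $\gamma_0$ of $Z_0|\psi(t)|$. In particular, $\chi(t_*)\ge\alpha^2/8$.

The selected $t$ also maximizes $\chi(t)^{1/t^2}$, so
$$\chi(t)\ge(\alpha^2/8)^{t^2/t_*^2}\ge2\gamma_0 .$$
Therefore $|\psi(t)|\ge Z_0|\psi(t)|\ge\gamma_0$ and $|c(t)|\ge c_0$.

*Step 3: contraction.* By (11), $\|g/c-itH\Delta\|\le C_2-1$, and so $\|g/c\|\le\kappa\Lambda+C_2-1$. Consequently
$$\Big\|\frac{\hat g}{\hat c}-\frac gc\Big\|\le\frac{\varepsilon_0(1+\|g/c\|)}{c_0-\varepsilon_0}\le1,\qquad\|\widehat G-tH\Delta\|\le C_2 .$$
Since $t\ge\alpha\Lambda/(8\rho)=4C_2/\rho$, the error after the update is at most
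$$\Big(1-\frac1{2\kappa}\Big)\rho+\frac{C_2}{\kappa t}\le\Big(1-\frac1{4\kappa}\Big)\rho .$$
After $O(\ell)$ iterations $\rho<\Lambda/T$. A union bound completes the proof. ∎

**Proof of Corollary 4.** For a large absolute constant $C_0$, run DIW with
$$\pi'=\max(\pi,C_0N^{-1/2})\le\pi_0,\qquad m=\frac1{\pi'\sqrt N}\le\frac1{C_0}.$$
The noise is $(T,m)$-resolvable for the following values of $T$, where $c$ is a small absolute constant.

- Sub-Gaussian noise: $\sigma T=c\sqrt{\log(1/m)}$, by Lemma 8.
- Laplace noise: $\sigma T=c\,m^{-1/2}$, since $\varphi(t)=(1+\sigma^2t^2)^{-1}$.
- Uniform noise: $\sigma T=c/m$. Indeed, $|\varphi(t)|=|\sin\sigma t|/(\sigma t)$ is at least a constant multiple of $1/(1+\sigma\tau)$ on half of $[\tau/2,\tau]$.

In each case $\sigma T\le\sqrt n$ and $\pi'm=N^{-1/2}$. The logarithm in Theorem 2 is thus $O(\ell)$, and at most $n$ rows are read. Substituting into $\pi'/T$ gives the table.

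For Gaussian data and $\pi_0<\pi\le\bar\pi$, apply Theorem 3 with corruption bound $\bar\pi$ and $\sigma T=\sqrt{\log N}$. ∎

## SI.4 Proof of the lower bound

We hide a direction as in [10, 11], and match characteristic functions on an interval as in [3, 16]. The corruption is chosen so that three moments of the hidden coordinate, conditionally on the response and the first covariate, are almost those of a standard normal. In this section $C$ is an absolute constant and $p$ is large.

**Proof of Theorem 5.** Put $T=20\sqrt{\log p}$ and $\theta=c_1\pi/T$, for a small absolute constant $c_1\le1$. In particular $\theta\le1/4$.

*Step 1: the corruption.* We construct a pair of scalars $(S,V)$. Let $q_T$ be the Cauchy density with scale $1/T$. Let $S=0$ with probability $1-\pi/2$, and $S\sim q_T$ otherwise. Write $\psi$ for the characteristic function of $S$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $j=1,2,3$, let $k_j$ be the real Schwartz function with $\int k_j(s)e^{its}ds=(it)^j\chi(t)$. Let $m_j$ be the convolution of $(\theta T/2)^j\,Tk_j(T\,\cdot)$ with the law of $S$.

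We have $|Tk_j(Ts)|\le Cq_T(s)$ and $q_T*q_T\le2q_T$. Hence
$$r_j:=\frac{m_j}{(\pi/2)\,q_T}\qquad\text{satisfies}\qquad|r_j|\le Cc_1 .$$

Define polynomials $H_j$ by $e^{sV-s^2/4}=\sum_jH_j(V)s^j/j!$. They are orthogonal under $\mathcal N(0,\frac12)$. Let $\mu_4$ be the four-point Gauss quadrature of this normal law. It has positive weights, is supported in $[-2,2]$, and is exact up to degree seven. Define $V$ as follows.

- Given $S=s\ne0$, $V$ has density $1+\sum_{j=1}^3r_j(s)H_j/\!\int H_j^2\,d\mu_4$ with respect to $\mu_4$. For small $c_1$ this is a probability density, and $\mathbb E[H_j(V)\mid S=s]=r_j(s)$ for $j=1,2,3$.
- Given $S=0$, $V=\pm\pi^{-1/2}$ with probability $\pi/4$ each, and $V=0$ otherwise. Then $\mathbb E[H_j(V)\mid S=0]=0$ for $j=1,2,3$.

Thus $\mathbb P((S,V)\ne0)\le\pi$ and $|V|\le2/\sqrt\pi$. Moreover,
$$\mathbb E[H_j(V)e^{itS}]=(i\theta t/2)^j\,\chi(t/T)\,\psi(t),\qquad j=1,2,3. \tag{12}$$

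*Step 2: the instances.* Write $x=(x_1,x')$ and $z=(z_1,z')$. Under $P_v$, take independent $G,\epsilon\sim\mathcal N(0,1)$ and $x'\sim\mathcal N(0,I-\frac12vv^\top)$, and set
$$X=v^\top x',\qquad x_1=G-\theta X,\qquad\beta=(1,\theta v),\qquad uw=(S,Vv).$$
Then
$$y=G+\epsilon,\qquad z_1=G-\theta X+S,\qquad Z:=v^\top z'=X+V .$$
The part of $z'$ orthogonal to $v$ is standard normal and independent of these variables.

Under $P_0$, the pair $(y,z_1)$ has the same law, and $z'\sim\mathcal N(0,I)$ is independent of it. Regressing $y$ on $x_1$ shows that $P_0$ is an instance of (1). It has $\beta=(\beta_1,0)$ with $\beta_1=(1+\theta^2/2)^{-1}$, noise variance $2-\beta_1$, and corruption $(S,0)$.

In all these instances the eigenvalues of $\Sigma_x$ lie in $[\frac14,2]$. Multiplying $z$ by $2$ and $y$ by $\sigma/\sqrt2$ gives the normalization of the theorem and proves (a). This scaling does not affect (b) or (c), so we continue without it.

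*Step 3: the first three Hermite coefficients.* Let $h_k$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. Put
$$a_k=\mathbb E[h_k(Z)\mid y,z_1],\qquad\alpha_k=\mathbb Ea_k^2 .$$
By independence,
$$\mathbb E\big[e^{sZ-s^2/2}e^{it_0y+itz_1}\big]=E(t_0,t)\,e^{-i\theta ts/2}\,\mathbb E\big[e^{sV-s^2/4+itS}\big],$$
where $E(t_0,t)=\exp\big(-(t_0+t/2)^2-(1+\theta^2)t^2/4\big)$.

By (12), the product of the last two factors agrees, up to order $s^3$, with
$$\psi(t)\big[\chi(t/T)+(1-\chi(t/T))\,e^{-i\theta ts/2}\big].$$
Comparing coefficients for $k=1,2,3$ gives
$$\sqrt{k!}\;\mathbb E\big[a_ke^{it_0y+itz_1}\big]=E(t_0,t)\,\psi(t)\,(1-\chi(t/T))\,(-i\theta t/2)^k .$$
The right side vanishes for $|t|\le T$, so its $L^1(\mathbb R^2)$ norm is at most $Ce^{-T^2/8}=Cp^{-50}$. If $f_0$ is the density of $(y,z_1)$, Fourier inversion gives $|a_kf_0|\le Cp^{-50}$ almost everywhere.

The square $[-p^{20},p^{20}]^2$ thus contributes at most $Cp^{-10}$ to $\mathbb E|a_k|$. Its complement has probability at most $Cp^{-20}$. Also $\mathbb Ea_k^4\le\mathbb Eh_k(Z)^4\le C\pi^{-6}\le Cp$. Cauchy–Schwarz on the complement now gives $\mathbb E|a_k|\le Cp^{-9}$. By Hölder's inequality,
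$$\alpha_k\le(\mathbb E|a_k|)^{2/3}(\mathbb Ea_k^4)^{1/3}\le p^{-3},\qquad k=1,2,3. \tag{13}$$

*Step 4: the remaining coefficients.* The variables $-x_1=\theta X-G$ and $y-x_1=\theta X+\epsilon$ measure $\theta X$ with independent unit noise. Given $(x_1,y,S,V)$, therefore, $Z$ is normal with variance $1/(2+2\theta^2)\in[0.47,0.5]$. Its conditional mean is $W+V$, where $W=\mathbb E[X\mid x_1,y]$ is centred normal with variance at most $1/32$.

Let $Y\sim\mathcal N(\mu,s^2)$ with $s^2\in[0.47,1]$, and let $\varrho\in[0,1]$. For an independent standard normal $G'$, the variable $\sqrt\varrho\,Y+\sqrt{1-\varrho}\,G'$ has Hermite coefficients $\varrho^{k/2}\mathbb Eh_k(Y)$ and variance $s_\varrho^2\in[0.47,1]$. Parseval's identity for its density relative to $\mathcal N(0,1)$ gives
$$\sum_k\varrho^k(\mathbb Eh_k(Y))^2=\frac{\exp\big(\varrho\mu^2/(2-s_\varrho^2)\big)}{s_\varrho\sqrt{2-s_\varrho^2}}\le2e^{\varrho\mu^2}.$$
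By the conditional Jensen inequality,
$$\sum_k\varrho^k\alpha_k\le2\,\mathbb Ee^{2\varrho(W^2+V^2)}\le Ce^{8\varrho/\pi}. \tag{14}$$

Taking $\varrho=\pi$ shows that $\alpha_k\le C\pi^{-k}$. Put $r_*=\sqrt{D/(p-1)}$, which is at most $\pi/2$. Together with (13),
$$\varepsilon_p:=\sum_{k\ge1}\alpha_kr_*^k\le3p^{-3}+C(r_*/\pi)^4\le Cp^{-2+3\gamma/4}=o(1/n). \tag{15}$$

By (14) with $\varrho=1$, the likelihood ratio $L_v=dP_v/dP_0$ lies in $L^2(P_0)$. It satisfies
$$L_v=\sum_ka_k(y,z_1)\,h_k(v^\top z'),\qquad\langle L_v-1,L_{v'}-1\rangle=\sum_{k\ge1}\alpha_k(v^\top v')^k. \tag{16}$$

*Step 5: low-degree tests.* Project $\mathbb E_vL_v^{\otimes n}$ onto the functions allowed in (b). By (16), the squared norm of the projection is
$$\sum_{k_1+\dots+k_n\le D}\Big(\prod_i\alpha_{k_i}\Big)\,\mathbb E_{v,v'}(v^\top v')^{k_1+\dots+k_n},$$
where $v,v'$ are independent and uniform.

Odd moments of $v^\top v'$ vanish. For even $j\le D$, the $j$th moment is at most $(j/(p-1))^{j/2}\le r_*^j$. By (15), the sum is at most $(1+\varepsilon_p)^n=1+o(1)$. Subtracting the constant function and applying Cauchy–Schwarz proves (b).

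*Step 6: statistical queries.* Hoeffding's inequality gives $\mathbb P(|v^\top v'|>r_*)\le2e^{-D/2}$. So there is a set $\mathcal V$ of $\lfloor e^{D/5}\rfloor$ directions whose pairwise inner products are at most $r_*$ in absolute value.

Fix a query $f$, and suppose $k$ members of $\mathcal V$ satisfy $\mathbb E_{P_v}f-\mathbb E_{P_0}f>n^{-1/2}$. Summing over them and using (14)–(16),
$$\frac{k^2}n\le\Big\|\sum_v(L_v-1)\Big\|^2_{L^2(P_0)}\le Cke^{8/\pi}+\frac{k^2}{2n}.$$
The same argument applies to $-f$. Hence $\mathbb E_{P_0}f$ is a valid answer for all but $Cne^{8/\pi}$ members of $\mathcal V$.

Let the oracle give this answer whenever it is valid, and fix the random seed of an algorithm that makes at most $e^{D/10}$ queries. Its output under $P_v$ equals its output under $P_0$ for all but a fraction $Cne^{8/\pi-D/10}=o(1)$ of $\mathcal V$.

By (a), no output is accurate for both instances. Success with probability $2/3$ under $P_0$ therefore limits the average success probability over $\mathcal V$ to $1/3+o(1)$. This proves (c). ∎

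## SI.5 Supporting inequalities

**(F1) Matrix Bernstein inequality [23].** Let $X_1,\dots,X_k$ be i.i.d. symmetric $p\times p$ matrices with $\|X_i\|\le L$ and $\|\mathbb EX_i^2\|\le V$. Their average $\bar X$ satisfies
$$\mathbb P\big(\|\bar X-\mathbb EX_1\|>s\big)\le2p\exp\Big(-\frac{ks^2/2}{V+2Ls/3}\Big).$$

**(F2) Bounded vectors.** Let $X_1,\dots,X_k$ be i.i.d. real or complex vectors of norm at most $L$. With probability at least $1-\delta$,
$$\|\bar X-\mathbb EX_1\|\le\frac{L\big(1+\sqrt{2\log(1/\delta)}\big)}{\sqrt k}.$$
This follows from $\mathbb E\|\bar X-\mathbb EX_1\|\le L/\sqrt k$ and the bounded differences inequality.

**(F3) Minimum modulus theorem [18, Chapter I, Theorem 11].** Let $f$ be holomorphic on $|t|\le2e\tau$, with $f(0)=1$ and $|f|\le M$ there. Let $0<\eta'\le3e/2$. Then, outside a family of discs whose radii sum to at most $4\eta'\tau$,
$$\log|f(t)|\ge-\Big(2+\log\frac{3e}{2\eta'}\Big)\log M\qquad\text{for }|t|\le\tau .$$

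**Lemma 8.** *Noise that is $\sigma$-sub-Gaussian is $(T,e^{-104\sigma^2T^2})$-resolvable for every $T>0$.*

*Proof.* The function $\varphi$ is entire, with $\varphi(0)=1$ and $|\varphi(t)|\le e^{\sigma^2|t|^2/2}$. For $\tau\le T$, apply (F3) with $\eta'=1/32$ and $\log M=2e^2\sigma^2\tau^2$. The excluded discs cover length at most $\tau/4$ of the real line, which is half the length of $[\tau/2,\tau]$. On the rest of that interval,
$$\log|\varphi|\ge-14e^2\sigma^2\tau^2\ge-104\,\sigma^2T^2.\qquad\blacksquare$$
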